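# Exact step-size limits for BDF proximal methods on semiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which step sizes are safe for multi-step proximal point methods built on the backward differentiation formulas (BDF). Let $f$ be closed, $\mu$-convex and bounded below, let $h$ be the time step, and let each update be any solution of the implicit equation. For $1\le\tau\le6$, the subgradients produced by BDF$\tau$ tend to zero for all such $f$ in all dimensions if and only if $-h\mu<s_\tau$, where
$$s_1=s_2=2,\qquad s_3\approx1.979,\qquad s_4\approx1.63,\qquad s_5=\tfrac25,\qquad s_6=-\tfrac95 .$$
Below the limit, the smallest squared subgradient norm decays at rate $O(1/k)$. Above it, the method cycles on a smooth coercive function. The constants $s_3$ and $s_4$ are defined by an explicit equation and attained by helices in $\mathbb R^3$. For these two methods the limit is strictly larger in dimensions one and two.

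## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is bounded below and $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\in\mathbb R$. Huang and Sun [3] proposed to solve it by taking proximal steps from a combination of the last $\tau$ iterates. In implicit form, the update is
$$\tilde x_k=\sum_{i=1}^\tau\xi_i\,x_{k-\tau-1+i},\qquad x_k+\alpha g_k=\tilde x_k,\qquad g_k\in\partial f(x_k),\qquad k\ge\tau. \tag{1}$$
Throughout, $\sum_i\xi_i=1$ and $\bar\xi:=\sum_i(\tau+1-i)\xi_i>0$. Then (1) discretizes the subgradient flow with time step $h=\alpha/\bar\xi$. For given weights, its worst-case behavior depends only on
$$s=-h\mu .$$

Huang and Sun choose the BDF weights. For $\mu\le0$, they give an $O(1/k)$ bound on the smallest squared gradient norm under a step restriction. Their hypothesis on the weights excludes every BDF method beyond BDF2.

This leaves two questions. What is the true range of $s$ for each BDF method? Could other weights, or a longer memory, allow a larger time step than the proximal point method does? We answer the first for all six zero-stable formulas. The answer to the second is no.

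### 1.1 Related Work

**Multi-step proximal methods.** For BDF2, the condition in [3, Theorem 3] reads $s<8/3$. The later version [4, Theorem 5.6] requires $s\le4/3$. The correct range is $s<2$. In particular, the first range is too large for general solutions of (1), which is the form used in the appendix of [3].

**Gradient stability of BDF schemes.** The closest work is that of Bouchriti, Pierre and Alaa [1] and Pierre [7, 8]. They test the scheme against $x_k-x_{k-1}$, and [7, 8] compute the best constants this energy method can give (Table 2). In the other direction, [7] gives an orbit of period two and points out the gap between the two bounds for $\tau\ge2$. For BDF3, that gap is the interval from $95/48$ to $20/3$. Quan, Wang, Wang and Xu [9] recently used more general multipliers to prove energy dissipation for implicit–explicit schemes.

**Multipliers and cycles.** Combining convexity inequalities at several lags is the multiplier technique of Zames and Falb [11] and Nevanlinna and Odeh [6]. Lemma 5 adapts the sinusoidal counterexamples of Seiler and Carrasco [10]. Goujaud, Taylor and Dieuleveut [2] used smoothed polygonal cycles for the heavy-ball method. Kharitenko and Scherer [5] proved that multipliers are exact for input–output stability when the dimension is unrestricted, and conjectured that this fails in dimension one. Theorem 3 exhibits such a dependence on dimension for the different notion of stability studied here.

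### 1.2 Contributions

- We find the exact range of $s$ in which all solutions of BDF1–BDF6 approach stationarity in all dimensions (Theorems 1 and 2). This closes the gap noted in [7]. For $\tau\ge3$, the energy method is not sharp.
- We show that the limits for BDF3 and BDF4 are attained in $\mathbb R^3$ and are strictly larger in $\mathbb R$ and $\mathbb R^2$ (Theorem 3).
- We show that every method (1) fails at $s=2$, and fails earlier if its order is at least three (Theorem 4).

## 2 Preliminary

### 2.1 Function conditions

**Definition 1.** A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is proper, lower semicontinuous, bounded below and $\mu$-convex, meaning that $f-\frac\mu2\|\cdot\|^2$ is convex. We write $g\in\partial f(x)$ if
$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac\mu2\|y-x\|^2\quad\text{for all }y.$$

### 2.2 Orbits and stability

An *orbit* is any solution of (1), with arbitrary $x_0,\dots,x_{\tau-1}$. If $1+\alpha\mu>0$, the orbit is unique and $x_k=\operatorname{prox}_{\alpha f}(\tilde x_k)$.

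**Definition 2.** A method is *$s$-stable in $\mathbb R^n$* if $g_k\to0$ along every orbit of every admissible $f$ with $-h\mu=s$.

It has a *smooth cycle at $s$* if some such $f$ is $C^\infty$, coercive, has Lipschitz gradient, and has a periodic orbit with the following properties:

- No point of the orbit is stationary.
- Each $x_k$ is a strict local minimizer of $f+\frac1{2\alpha}\|\cdot-\tilde x_k\|^2$.
- If $1+\alpha\mu>0$, the orbit attracts all nearby starting values.

Define
$$d(\zeta)=\frac1{\bar\xi}\Big(1-\sum_i\xi_i\zeta^{\tau+1-i}\Big)=(1-\zeta)q(\zeta),$$
so that $q(1)=1$. Write $d_i,q_i$ for the coefficients. The method has order at least $p$ if $d(e^{-z})=z+O(z^{p+1})$. BDF$\tau$ is the choice $d(\zeta)=\sum_{j=1}^\tau(1-\zeta)^j/j$.

In all proofs we replace $f$ by $hf$, so that $h=1$ and $\mu=-s$. Put $v_k=x_k-x_{k-1}$ and $f_k=f(x_k)$. Then (1) reads
$$g_k=-\sum_i d_ix_{k-i}=-\sum_i q_iv_{k-i}. \tag{2}$$
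For $k,l\ge\tau$, Definition 1 gives
$$\Delta(k,l):=f_l-f_k-\langle g_k,x_l-x_k\rangle+\tfrac s2\|x_l-x_k\|^2\ge0. \tag{3}$$
By (2), $\Delta(k,k-j)=f_{k-j}-f_k-Q_j(k)$, where
$$Q_j(k)=\Big\langle\sum_iq_iv_{k-i},\,x_k-x_{k-j}\Big\rangle-\tfrac s2\|x_k-x_{k-j}\|^2 .$$

### 2.3 Rotating sequences

For $\omega\in[0,\pi]$ let $\zeta=e^{-\mathrm i\omega}$, $c=\cos\omega$ and $t=1-c$. Define
$$R=2\operatorname{Re}q(\zeta),\qquad b=\frac{\operatorname{Im}d(\zeta)}{\sin\omega},\qquad D_j=\frac{\sin(j\omega/2)}{\sin(\omega/2)},\qquad E_j=\cos\tfrac\omega2\,D_jD_{j-1},$$
with endpoint values given by continuity. Then $R(0)=2$, $b(0)=1$ and
$$R=\operatorname{Re}d(\zeta)+\cot\tfrac\omega2\,\operatorname{Im}d(\zeta). \tag{4}$$

**Lemma 1.** If $v_k=e^{\mathrm ik\omega}\in\mathbb C\simeq\mathbb R^2$, then for every integer $j$,
$$2Q_j(k)=\varphi_j(\omega):=D_j^2\,(R-s)-2bE_j .$$
In particular, $\varphi_1=R-s$ and $\varphi_j(0)=-K_j$, where $K_j:=sj^2-2j$.

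*Proof.* We have $x_k-x_{k-j}=e^{-\mathrm i(j-1)\omega/2}D_jv_k$. Hence
$$2Q_j=2D_j\operatorname{Re}\big(q(\zeta)e^{\mathrm i(j-1)\omega/2}\big)-sD_j^2 .$$
Now substitute $e^{\mathrm i(j-1)\omega/2}=D_j-D_{j-1}e^{-\mathrm i\omega/2}$ and $\operatorname{Re}(q(\zeta)e^{-\mathrm i\omega/2})=b\cos\frac\omega2$. ∎

| $\tau$ | $R$ | $b$ |
|---|---|---|
| 1 | $2$ | $1$ |
| 2 | $2+t$ | $1+t$ |
| 3 | $2-\frac13t+\frac43t^2$ | $1+\frac13t+\frac43t^2$ |
| 4 | $2-\frac13t-\frac53t^2+2t^3$ | $1+\frac13t-\frac23t^2+2t^3$ |
| 5 | $\frac1{15}(6+13c+89c^2-126c^3+48c^4)$ | $\frac1{15}(28-75c+164c^2-150c^3+48c^4)$ |
| 6 | $\frac1{15}(-14+113c-11c^2-226c^3+248c^4-80c^5)$ | $\frac1{15}(8-15c+184c^2-370c^3+288c^4-80c^5)$ |

*Table 1: The functions $R$ and $b$ for BDF$\tau$.*

## 3 The critical step sizes

Set $s_1=s_2=2$, $s_5=2/5$ and $s_6=-9/5$.

For the other two methods, let $N=12$ if $\tau=3$ and $N=5$ if $\tau=4$. Put
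$$J=N+1,\qquad I=(2\pi/J,\,2\pi/N),\qquad \underline s=\min R,\qquad \bar s=R(2\pi/N).$$
Define $s_\tau$ as the least $s\ge\underline s$ for which
$$\big(sJ^2-2J+(2-s)D_J^2\big)(R-s)=2(2-s)\,bE_J \tag{5}$$
has a solution $\omega\in\bar I$. Lemma 2 shows that this number exists and that $\underline s<s_\tau<\bar s$. Explicitly,
$$1.97916<\tfrac{95}{48}<s_3<4-\tfrac{7\sqrt3}6<1.97928,\qquad 1.6282<s_4<\tfrac{113-33\sqrt5}{24}<1.6338 .$$

| $\tau$ | Energy method, $\min R$ | Exact limit $s_\tau$ | Period two, $d(-1)$ | Orbit at the limit |
|---|---|---|---|---|
| 1 | $2$ | $2$ | $2$ | line |
| 2 | $2$ | $2$ | $4$ | line |
| 3 | $95/48\approx1.97917$ | $\approx1.97920$ | $20/3$ | helix |
| 4 | $\approx1.6283$ | $\approx1.6314$ | $32/3$ | helix |
| 5 | $\approx0.371$ | $2/5$ | $256/15$ | period four |
| 6 | $\approx-2.74$ | $-9/5$ | $416/15$ | period three |

*Table 2: The exact limits, between the bounds given by the two earlier arguments. The decimals for $s_3$ and $s_4$ are numerical evaluations of (5) and are not used in the proofs.*

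**Example: BDF5.** Take $h=1$ and $f(x)=-x^2/5$ on $[-1,1]$, with $f=+\infty$ elsewhere. Then $s=2/5$. For the sequence $1,1,-1,-1,1,1,\dots$, formula (2) gives $g_k\in\{-\frac25,\frac{10}3\}$ when $x_k=1$, and the opposite values when $x_k=-1$. These are subgradients, so the sequence is an orbit.

## 4 Analysis over semiconvex problems

### 4.1 Below and above the limit

**Theorem 1.** Let $1\le\tau\le6$ and $s<s_\tau$. There is $C=C(\tau,s)$, independent of $n$, such that every BDF$\tau$ orbit of an admissible function satisfies
$$\sum_{k\ge\tau}\|g_k\|^2\le C\left(\frac{f(x_\tau)-\inf f}{h}+\frac1{h^2}\sum_{k=1}^\tau\|x_k-x_{k-1}\|^2\right). \tag{6}$$
In particular, the method is $s$-stable and $\min_{\tau\le l\le k}\|g_l\|^2=O(1/k)$.

*Proof.* See Appendix A.2. ∎

**Theorem 2.** Let $n\ge3$ if $\tau\in\{3,4\}$, and $n\ge1$ if $\tau\in\{1,2,5,6\}$. Then BDF$\tau$ is not $s_\tau$-stable in $\mathbb R^n$. It has a smooth cycle in $\mathbb R^n$ at every $s>s_\tau$.

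*Proof.* See Appendix B. ∎

**Remark 1.** For $\tau\ge4$ we have $s_\tau<1/\bar\xi$. Just above the limit, the proximal subproblems are therefore strongly convex, and the cycles are attracting orbits of the true proximal map.

For $\tau\le3$, a cycle must use a minimizer that is only local. Indeed, global minimizers satisfy (3) with $s=1/\bar\xi\le11/6$, whatever $\mu$ is, and the proof of Theorem 1 then applies.

The same limits govern approximate steps. Following [3], call a step *$\gamma$-contractive* if there is $p_k$ with
$$p_k+\alpha g_k=\tilde x_k,\qquad g_k\in\partial f(p_k),\qquad \|x_k-p_k\|\le\gamma\|\tilde x_k-p_k\|.$$
Exact steps qualify, so Theorem 2 applies for every $\gamma$.

**Corollary 1.** For $1\le\tau\le6$ and $s<s_\tau$, there is $\gamma_0(\tau,s)>0$ such that (6), with $f(p_\tau)$ in place of $f(x_\tau)$, holds for $\gamma$-contractive BDF$\tau$ steps whenever $\gamma\le\gamma_0$.

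*Proof.* See Appendix A.2. ∎

### 4.2 The role of the dimension

The third dimension in Theorem 2 is necessary.

**Theorem 3.** Let $\tau\in\{3,4\}$ and $n\le2$. There is $\varepsilon>0$ such that the conclusion of Theorem 1 holds in $\mathbb R^n$ for all $s<s_\tau+\varepsilon$. The method is not $\bar s$-stable in $\mathbb R^n$.

*Proof.* See Appendix A.3. ∎

### 4.3 Other weights

**Theorem 4.** Consider any method (1), with any $\tau$. It is not $2$-stable in $\mathbb R$, and it has a smooth cycle in $\mathbb R$ at every $s>2$. If its order is at least three, it has a smooth cycle in $\mathbb R$ at some $s<2$.

*Proof.* See Appendix B. ∎

The ratio $h/\alpha$ measures how much farther the method advances along the flow than the proximal point method with the same subproblem. If $h/\alpha>2$, we may take $2<s<h/\alpha$ in Theorem 4. The method then has an attracting cycle on a smooth function, although every subproblem is strongly convex and solved exactly.

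## 5 Conclusion and Future Work

The stationarity bound of [3] extends to BDF$\tau$, in all dimensions, exactly when $s<s_\tau$. No weights improve on the time-step limit of the proximal point method, and order three already lowers it.

We have not determined the limits of BDF3 and BDF4 in dimensions one and two. They lie in $(s_\tau,\bar s]$. The exact dependence of the limits on $\gamma$ is also open.

## Appendix A. Convergence proofs

### A.1 Two lags suffice

**Lemma 2.** Let $\tau\in\{3,4\}$. For $s\in[\underline s,\bar s]$ put $\lambda=(2-s)/K_J$ and
$$\Psi=\varphi_1+\lambda\varphi_J=(1+\lambda D_J^2)(R-s)-2\lambda bE_J .$$
The number $s_\tau$ exists and lies in $(\underline s,\bar s)$. At $s=s_\tau$ we have $\Psi\ge0$ on $[0,\pi]$. Its zeros are $0$ and a nonempty finite set $\mathcal Z\subset I$, and $R<s_\tau$ on $\mathcal Z$.

*Proof.* The choice of $\lambda$ gives $\Psi(0)=0$, and (5) is the equation $\Psi=0$.

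By Table 1, $b$ is positive and increasing in $t$. The function $R$ decreases and then increases. Its minimum lies in $I$, at $t=1/8$ for $\tau=3$ and at $t=(5+\sqrt{43})/18$ for $\tau=4$. Thus $\underline s=95/48$ and $\underline s>1.6282$, respectively, which gives
$$\lambda\le1/14807\quad(\tau=3),\qquad \lambda<1/125\quad(\tau=4).$$
Let $\omega_0=2\pi/N$, $t_0=1-\cos\omega_0$ and $t_1=1-\cos(2\pi/J)$.

*Step 1: $\Psi>0$ for $0<\omega\le2\pi/J$.* Since $K_J=2JN-(2-s)J^2$, the claim is equivalent to
$$\Big(1-\frac{(2-s)(J^2-D_J^2)}{2JN}\Big)\frac{R-s}{2-s}>b\,\frac{E_J}{JN}. \tag{7}$$
We have
$$J^2-D_J^2=\sum_{0\le i,l<J}\big(1-\cos(i-l)\omega\big)\le t\sum_{0\le i,l<J}(i-l)^2=\frac{tJ^2(J^2-1)}6 .$$
So the first factor in (7) is at least $1-(2-s)J(J+1)t/12\ge1-\frac32t$.

The function $E_J$ is a polynomial of degree $N$ in $t$. Its $N$ roots $r$ correspond to the multiples of $2\pi/J$ and $2\pi/N$ in $(0,\pi]$. Hence
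$$\frac{E_J}{JN}=\prod_r\Big(1-\frac tr\Big),$$
and every factor lies in $(0,1)$ for $0<t<t_1$. On this range $R\le2$ and $b\le1+t/2$, so $b(1-\frac23t)<1$. In both cases $r=3/2$ is a root.

For $\tau=3$, put $t_0'=\frac14-t_0$. Then $t_0'>0.116>t_1$, and
$$\frac{R-s}{2-s}\ge\frac{R-\bar s}{2-\bar s}=\Big(1-\frac t{t_0}\Big)\Big(1-\frac t{t_0'}\Big),$$
$$b\,\frac{E_J}{JN}<\Big(1-\frac t{t_0}\Big)\Big(1-\frac t{t_1}\Big)(1-2t).$$

For $\tau=4$, we have $t_1=\frac12$ and $\bar s<\frac53$. Therefore
$$\frac{R-s}{2-s}\ge3R-5=(1-2t)(1+t-3t^2)\ge(1-2t)\big(1-\tfrac t2\big),$$
$$b\,\frac{E_J}{JN}<(1-2t)\big(1-\tfrac t2\big)\big(1-2t+\tfrac45t^2\big).$$

In both cases the last factor is at most $1-\frac32t$, so (7) holds for $0<t<t_1$. At $t=t_1$ we have $E_J=0$ and $R>\bar s$, so it holds there too.

*Step 2: $\omega_0\le\omega\le\pi/2$.* Put $y=t-t_0$ and $Y=\cos\frac\omega2\,|D_N|$. The identity $D_J=\cos\frac\omega2D_N+\cos\frac{N\omega}2$ gives $E_J\le Y+Y^2$. Also,
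$$\big|\sin\tfrac{N\omega}2\big|\le N\sin\tfrac{\omega-\omega_0}2=\frac{Ny}{2\sin\frac{\omega+\omega_0}2}\le\frac{Ny}{2\sin\omega_0}.$$
Multiplying by $\cot\frac\omega2\le\cot\frac{\omega_0}2$ yields $Y\le Ny/(2t_0)$. This is at most $45y$ for $\tau=3$ and $3.7y$ for $\tau=4$. Since $b\le8/3$ here, these bounds and the expansion of $R$ at $t_0$ give
$$\begin{aligned}
\tau=3:&\quad 2\lambda bE_J\le0.017y+0.73y^2,&&R-\bar s\ge0.023y+\tfrac43y^2,\\
\tau=4:&\quad 2\lambda bE_J\le0.16y+0.59y^2,&&R-\bar s\ge0.22y+2.4y^2 .
\end{aligned}$$
Consequently,
$$\Psi\ge\bar s-s+0.006\,y. \tag{8}$$

*Step 3: $\pi/2\le\omega\le\pi$.* Here $|E_J|\le\sqrt2$ and $b\le15$, so $2\lambda bE_J<0.34$. Since $R-s>0.36$, we get $\Psi>0$.

*Step 4: $\omega\in\bar I$.* The function $E_J$ is negative in $I$ and vanishes at its endpoints. At $s=\underline s$, this gives $\Psi>0$ on $\bar I$. At $s=\bar s$, the polynomial $\Psi$ vanishes at $t_0$ and has positive derivative there by (8). It is therefore negative somewhere in $I$.

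By continuity, $\min_{\bar I}\Psi$ first vanishes at some $s_\tau\in(\underline s,\bar s)$. Steps 1–3 exclude zeros outside $\{0\}\cup I$. At a zero in $I$, the inequality $E_J<0$ forces $R<s_\tau$. ∎

**Lemma 3.** For each $1\le\tau\le6$ there are $J\ge1$ and $\lambda\ge0$ such that $\Psi=\varphi_1+\lambda\varphi_J\ge0$ at $s=s_\tau$.

*Proof.* For $\tau\le2$ take $\lambda=0$ and $J=1$. For $\tau=3,4$ use Lemma 2.

For $\tau=5,6$ take $J=4$. Lemma 1 gives
$$\varphi_4=4c(1+c)\big[2c(R-s)-(1+2c)b\big].$$

For $\tau=5$ and $s=\frac25$, the bracket equals $(-28+19c+12c^2)/15$. Hence
$$15(112\varphi_1+13\varphi_4)=500\,c^2(19-25c+12c^2)\ge0 .$$

For $\tau=6$ and $s=-\frac95$, the bracket equals $(-8+25c+72c^2-20c^3)/15$. Hence
$$15(124\varphi_1+389\varphi_4)=4(1+2c)^2(403-1221c+9544c^2-2565c^3).$$
For $|c|\le1$, the last factor is at least $403-1221c+6979c^2$, which is positive. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

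Take $J,\lambda,\Psi$ from Lemma 3. Put $k_0=\tau+J$ and
$$A=f_\tau-\inf f+\sum_{k=1}^\tau\|v_k\|^2 .$$
By (2), it suffices to prove $\sum_k\|v_k\|^2\le CA$.

*An energy identity.* By the Fejér–Riesz theorem, the nonnegative cosine polynomial $\Psi/2$ equals $|P(\zeta)|^2$ for a real polynomial $P$. Write $(Pv)_k=\sum_iP_iv_{k-i}$.

At $s=s_\tau$, both $Q_1(k)+\lambda Q_J(k)$ and $\|(Pv)_k\|^2$ are linear combinations of the products $\langle v_{k-i},v_{k-l}\rangle$. They agree on all rotating sequences, so their total coefficients at each lag $|i-l|$ agree. Their difference therefore telescopes. It equals $G_k-G_{k-1}$, where $G_k$ is a fixed quadratic form in the last $\max(J,\tau)-1$ increments.

Define
$$V_k=f_k-\inf f+\lambda\sum_{i=0}^{J-1}(f_{k-i}-\inf f)+G_k,$$
$$\Lambda_k=\|(Pv)_k\|^2+\Delta(k,k-1)+\lambda\Delta(k,k-J)\ge0 .$$
For every $s$ and every $k\ge k_0$,
$$V_{k-1}-V_k=\Lambda_k+\frac{s_\tau-s}2\big(\|v_k\|^2+\lambda\|x_k-x_{k-J}\|^2\big). \tag{9}$$

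*The first steps.* For $k>\tau$, the inequality $\Delta(k,k-1)\ge0$ reads
$$f_k+\big(q_0-\tfrac s2\big)\|v_k\|^2\le f_{k-1}-\sum_{i\ge1}q_i\langle v_{k-i},v_k\rangle .$$
Here $q_0\ge1>s/2$. Young's inequality and induction give
$$f_k-\inf f+\|v_k\|^2\le C_kA\qquad(k\ge\tau), \tag{10}$$
where $C_k$ depends only on $k,\tau,s$. In particular, $V_{k_0-1}\le CA$.

*Bounded orbits.* If the orbit is bounded, then $V_k$ is bounded below, and (9) gives $\sum\|v_k\|^2<\infty$. It follows that $G_k\to0$ and $\liminf V_k\ge0$. Summing (9) again gives
$$\frac{s_\tau-s}2\sum_{k\ge k_0}\|v_k\|^2\le V_{k_0-1}\le CA .$$
Together with (10), this is the required bound.

*General orbits.* Fix $M\ge\tau$. Add to $f$ the indicator of a closed ball containing $x_0,\dots,x_M$. This preserves admissibility and the subgradients $g_\tau,\dots,g_M$, and does not decrease $\inf f$.

Continue the orbit after time $M$ with global minimizers of the new proximal subproblems. These exist by compactness and satisfy (1). The new orbit is bounded, so $\sum_{k\le M}\|v_k\|^2\le CA$. Letting $M\to\infty$ proves Theorem 1. ∎

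For Corollary 1, note that $x_k-\tilde x_k=\alpha\sum_iq_iv_{k-i}$. For $\gamma\le\frac12$, the contraction condition therefore gives
$$\|x_k-p_k\|+\Big\|g_k+\sum_iq_iv_{k-i}\Big\|\le C\gamma\sum_{i<\tau}\|v_{k-i}\| .$$
Define $f_k$ and $\Delta$ using the points $p_k$. Then (10) still holds for small $\gamma$, and (9) holds up to an error of at most $C\gamma\sum_{i<k_0}\|v_{k-i}\|^2$. For small $\gamma$, the sum of these errors is absorbed by $\frac{s_\tau-s}4\sum\|v_k\|^2$. The rest of the proof is unchanged, with the ball chosen to contain the $p_k$ as well. ∎

### A.3 Proof of Theorem 3

The last assertion of the theorem follows from Lemma 5 below. For the first, we show that an orbit with no dissipation needs three dimensions.

*Step 1: a local estimate.* Let $\beta_i=\frac1{12}(1+|i|)^{-3/2}$, so that $\sum_{i\in\mathbb Z}\beta_i<\frac12$. We claim that there is an integer $T$ such that
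$$\|v_k\|^2\le\sum_{|i|\le T}\big(T\Lambda_{k+i}+\beta_i\|v_{k+i}\|^2\big) \tag{11}$$
for all $s\in[s_\tau,s_\tau+1/T]$, all orbits in $\mathbb R^n$ and all $k\ge k_0+T$.

Suppose not, and take a violation for each $T$. Shift its index to $0$. Rescale by $f\mapsto f(r\,\cdot)/r^2$ so that $\|v_0\|=1$. Then $\|v_i\|^2\le1/\beta_i$ and $\Lambda_i\le1/T$ for $|i|\le T$.

With $u_k=g_k+sx_k$, expanding (3) gives
$$Z_k:=\Delta(k,k-J)-\sum_{i=0}^N\Delta(k-i,k-i-1)=\sum_{i=0}^N\langle u_k-u_{k-i},v_{k-i}\rangle .$$
This also equals $\sum_{i=0}^NQ_1(k-i)-Q_J(k)$, so it depends only on $v$ and $s$. Since $\lambda>0$, we have $Z_k\to0$ for each fixed $k$.

A diagonal subsequence therefore converges to a sequence $v:\mathbb Z\to\mathbb R^n$ that satisfies, at $s=s_\tau$,
$$\|v_0\|=1,\qquad \|v_k\|=O(|k|^{3/4}),\qquad Pv=0,\qquad Z_k=0\ \text{ for all }k .$$
The growth bound excludes polynomial factors and roots off the unit circle from the solution of $Pv=0$. By Lemma 2,
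$$v_k=\sum_{\omega\in\{0\}\cup\pm\mathcal Z}a_\omega e^{\mathrm ik\omega},\qquad a_{-\omega}=\overline{a_\omega}\in\mathbb C^n .$$

Sums of two such frequencies lie in $(-\pi,\pi)$, so we may equate the coefficient of each frequency in $Z_k$ to zero. Since $\varphi_J=-\varphi_1/\lambda$ at the zeros of $\Psi$, the constant term is
$$\tfrac12\big(J+\tfrac1\lambda\big)\sum_\omega\|a_\omega\|^2\varphi_1(|\omega|).$$
Now $\varphi_1(0)>0$, while $\varphi_1<0$ on $\mathcal Z$. Hence $a_0\ne0$, and $a_\omega\ne0$ for some $\omega\in\mathcal Z$. Take the largest such $\omega$ and put $\sigma=s_\tau-d(\zeta)$.

By (4), $\operatorname{Re}d(\zeta)$ equals $t^2(\frac43t-1)$ for $\tau=3$ and $t^3(2t-\frac83)$ for $\tau=4$. Both are negative on $I$, so $|\sigma|>s_\tau$. In $u_k-u_{k-1}$, the coefficients at frequencies $0$ and $\omega$ are $s_\tau a_0$ and $\sigma a_\omega$.

By maximality, the frequency $2\omega$ arises only as $\omega+\omega$. Its coefficient in $Z_k$ is
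$$(a_\omega^{\mathsf T}a_\omega)\,\sigma\sum_{i=0}^N\frac{\zeta^i-\zeta^{2i}}{1-\zeta}=(a_\omega^{\mathsf T}a_\omega)\,\frac{\sigma\zeta(1-\zeta^J)(1-\zeta^N)}{(1-\zeta)(1-\zeta^2)} .$$
The fraction is nonzero on $I$, so $a_\omega^{\mathsf T}a_\omega=0$.

No sum or difference of two points of $I$ lies in $I$. Thus the frequency $\omega$ arises only as $0+\omega$, and its coefficient is
$$(a_0^{\mathsf T}a_\omega)\big(s_\tau\zeta^N\bar S+\sigma S\big),\qquad S=\sum_{l=0}^N(N-l)\zeta^l .$$
Here $S\ne0$, because $(1-\zeta)S=\sum_{i=0}^N(1-\zeta^i)$ has positive real part. Since $|\sigma|>s_\tau$, we conclude that $a_0^{\mathsf T}a_\omega=0$.

So $a_0$, $\operatorname{Re}a_\omega$ and $\operatorname{Im}a_\omega$ are nonzero and pairwise orthogonal. This is impossible for $n\le2$, which proves (11).

*Step 2: summation.* Sum (11) over $k_0+T\le k\le M-T$. Bound $\sum\Lambda_k$ by (9) and the first terms by (10). For $s\ge s_\tau$ close to $s_\tau$, this gives
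$$\sum_{k\le M}\|v_k\|^2\le C\Big(A+|G_M|+\sum_{k=M-T+1}^M\|v_k\|^2\Big)+C(s-s_\tau)\sum_{k\le M}\|v_k\|^2,$$
with $C$ independent of $s$ and $M$. The last term can be absorbed when $s-s_\tau$ is small.

For a bounded orbit, the terms at time $M$ are bounded. The series then converges, so those terms tend to zero and $\sum\|v_k\|^2\le2CA$. The truncation argument of A.2 extends this to all orbits. ∎

## Appendix B. Counterexamples

Throughout, $g_k$ is defined from the sequence $x_k$ by (2). An example extends to higher dimensions by adding $(|s|+1)\|\cdot\|^2$ in the new coordinates.

**Lemma 4.** Let $x_k\in\mathbb R^n$ and $f_k\in\mathbb R$ be given for $k\in\mathbb Z$.

(a) Suppose that $s>0$, $f_k=0$, $\|g_k\|$ is a positive constant, and $\Delta(k,l)\ge0$ for all $k,l$. Then the method is not $s$-stable in $\mathbb R^n$.

(b) Suppose that the data have period $M$, all $g_k\ne0$, and $\Delta(k,l)>0$ for $k\not\equiv l\pmod M$. Then the method has a smooth cycle at $s$ in $\mathbb R^n$.

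*Proof.* The functions
$$\ell_k(x)=f_k+\langle g_k,x-x_k\rangle-\tfrac s2\|x-x_k\|^2+\tfrac s2\|x\|^2$$
are affine, and $\ell_l(x_l)-\ell_k(x_l)=\Delta(k,l)$.

(a) Take $f=\max\{-1,\ \sup_k\ell_k-\frac s2\|\cdot\|^2\}$. This function is admissible, and $g_k\in\partial f(x_k)$.

(b) Consider the convex functions
$$\ell_k(x)+\epsilon\big(\sqrt{\|x-x_k\|^2+\eta^2}-\eta\big)\quad(0\le k<M),\qquad (|s|+1)\|x\|^2-C .$$
For small $\epsilon>0$ and large $C$, the $k$-th function exceeds all the others at $x_k$ by a margin independent of $\eta>0$.

Convolve $\max:\mathbb R^{M+1}\to\mathbb R$ with an even nonnegative mollifier of small support. The result is smooth, convex and nondecreasing in each argument. It equals $\max$ wherever one argument leads by half that margin. Apply it to the functions above and subtract $\frac s2\|x\|^2$ to obtain $f$.

Then $f$ is smooth and $(-s)$-convex, and it is a coercive quadratic outside a ball. Moreover,
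$$\nabla f(x_k)=g_k,\qquad \nabla^2f(x_k)=(\epsilon/\eta-s)\,\mathrm{Id}.$$
For small $\eta$, each $x_k$ is a strict local minimizer of its subproblem.

If $1+\alpha\mu>0$, the proximal map has derivative $(1+\alpha(\epsilon/\eta-s))^{-1}\mathrm{Id}$ at $\tilde x_k$. For small $\eta$ its norm is less than $1/\sum|\xi_i|$, so the orbit is attracting. ∎

**Lemma 5.** Consider any method (1). Let $M\ge3$ and $\omega=2\pi/M$, and suppose that $b(\omega)>0$. Then the method is not $R(\omega)$-stable in $\mathbb R$, and it has a smooth cycle in $\mathbb R$ at every $s>R(\omega)$.

*Proof.* For $s\ge R(\omega)$, formula (4) gives $s-d(\zeta)=\rho e^{-\mathrm i\psi}$ with $\rho>0$ and $0<\psi\le\pi/M$. The last inequality is strict if $s>R(\omega)$. Take $x_k=\cos(k\omega+\vartheta)$. Then
$$u_k:=g_k+sx_k=\rho\cos(k\omega+\vartheta-\psi).$$

Two of the numbers $\cos(k\omega+\vartheta)$, $0\le k<M$, can coincide only if $\vartheta\in\frac\pi M\mathbb Z$. Their order is therefore the same for all $\vartheta\in(0,\pi/M)$.

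If $s>R(\omega)$, choose $\vartheta\in(\psi,\pi/M)$ with all $g_k\ne0$. The pairs $(x_k,u_k)$ lie on the graph of a continuous strictly increasing function. Let $F$ be a primitive of it, and put $f_k=F(x_k)-\frac s2x_k^2$. Strict convexity of $F$ gives $\Delta(k,l)>0$ for $k\not\equiv l$, so Lemma 4(b) applies.

If $s=R(\omega)$, take $\vartheta=\pi/M$. By continuity, the pairs $(x_k,u_k)$ form a monotone set in $\mathbb R\times\mathbb R$. They therefore lie in the graph of $\partial F$ for a closed convex $F$, which we restrict to a compact interval containing the $x_k$. The function $F-\frac s2x^2$ is admissible, and its orbit $x_k$ has $g_k\not\to0$. ∎

**Proof of Theorem 4.** At $s=2$, take $x_k=k$ and $f_k=0$. Then $g_k=-1$ and
$$\Delta(k,l)=(l-k)(l-k+1)\ge0,$$
so Lemma 4(a) applies.

For $s>2$, apply Lemma 5 with $M$ large, using $R(0)=2$ and $b(0)=1$.

If the order is at least three, then $d(\zeta)=\mathrm i\omega+O(\omega^4)$. Formula (4) gives $R=2-\omega^2/6+O(\omega^3)$. Hence $R(2\pi/M)<2$ for large $M$, and Lemma 5 applies again. ∎

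**Lemma 6.** Let $\tau\in\{3,4\}$, $s=s_\tau$ and $\omega\in\mathcal Z$. Put $w=(s-R(\omega))/(2-s)>0$. The helix with increments
$$v_k=(e^{\mathrm ik\omega},\sqrt w)\in\mathbb C\times\mathbb R$$
and values $f_k=0$ satisfies $\Delta(k,l)\ge0$ for all $k,l$.

*Proof.* By Lemma 1,
$$2\Delta(k,k-j)=-\varphi_j(\omega)-w\varphi_j(0)=wW_j+2bE_j,$$
where
$$W_j=K_j+(2-s)D_j^2=2j(j-1)-(2-s)(j^2-D_j^2).$$
The quantity $wW_j+2bE_j$ vanishes for $j=0$ and $j=1$. By (5), it also vanishes for $j=J$.

For $j\ge1$ we have $E_{1-j}=E_j$ and
$$W_{1-j}-W_j=(2-s)(2j-1-D_{2j-1})\ge0 .$$
So it suffices to treat $j\ge2$. Then $W_j\ge K_j>0$, and only the case $E_j<0$ needs proof.

Write $2\pi/\omega=N+\theta$ with $0<\theta<1$. If $E_j<0$, there is an integer $m\ge1$ with $j-1<m(N+\theta)<j$. In that case
$$-E_j=\frac{\cos(\omega/2)}{\sin^2(\omega/2)}\,\Gamma(m\theta),$$
where $\Gamma$ has period one and $\Gamma(y)=\sin\frac{y\omega}2\sin\frac{(1-y)\omega}2$ on $[0,1]$.

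The case $m=1$ is $j=J$. The function $\Gamma$ is a concave increasing function of $\operatorname{dist}(y,\mathbb Z)$ that vanishes at $0$. Hence $\Gamma(m\theta)\le m\Gamma(\theta)$, that is, $E_j\ge mE_J$.

For $m\ge2$, use $K_j=j^2(s-2/j)$, $j>mN$ and $N/J\ge5/6$. Since $D_J^2\le1$ on $I$,
$$W_j\ge K_j\ge(j/J)^2K_J\ge\tfrac{25}{18}\,mK_J\ge m(1+\lambda)K_J\ge mW_J .$$
Therefore $wW_j+2bE_j\ge m(wW_J+2bE_J)=0$. ∎

**Proof of Theorem 2.** For $\tau=1,2$, apply Theorem 4. For $\tau=5$ and $\tau=6$, apply Lemma 5 with $M=4$ and $M=3$. Table 1 gives $R(\pi/2)=2/5$ and $R(2\pi/3)=-9/5$, respectively, with $b>0$ in both cases.

Let $\tau\in\{3,4\}$. On the helix of Lemma 6, $\|g_k\|$ is constant and at least $\sqrt w$. Lemma 4(a) shows that the method is not $s_\tau$-stable in $\mathbb R^3$.

For $s>s_\tau$, the same helix satisfies
$$\Delta(k,l)\ge\tfrac12(s-s_\tau)\,w\,(k-l)^2. \tag{12}$$
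We close it up by bending its axis into a large circle. Let $r=1/|1-\zeta|$ be the radius of the helix. For a large integer $M$, let $\omega_M$ be a point of $\frac{2\pi}M\mathbb Z$ nearest to $\omega$, and put
$$z_k=\Big(\big(\tfrac{M\sqrt w}{2\pi}+r\cos k\omega_M\big)e^{2\pi\mathrm ik/M},\ r\sin k\omega_M\Big),\qquad f_k=0 .$$
This sequence has period $M$. As $M\to\infty$, every window of fixed length converges, after a rigid motion, to a window of the helix. The convergence is uniform in the position of the window. In particular, for large $M$ the associated $g_k$ are nonzero and bounded in norm by a constant $B$ independent of $M$.

For $|l-k|\le M/2$,
$$\|z_l-z_k\|\ge\tfrac2\pi\sqrt w\,|l-k|-2r,\qquad \Delta(k,l)\ge\|z_l-z_k\|\big(\tfrac s2\|z_l-z_k\|-B\big).$$
So there is $T$, independent of $M$, such that $\Delta(k,l)>0$ for $T<|l-k|\le M/2$. For $0<|l-k|\le T$ and large $M$, positivity follows from (12) and the convergence of windows. Lemma 4(b) now gives a smooth cycle in $\mathbb R^3$. ∎
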